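\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Coupling Proof of Efficiency for\\ Prediction-Guided Active Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Prediction-Guided Active Experiment (PGAE), the sampling distribution, the probability of observing an outcome, and the predictor are all learned as the data arrive. The main theorem of Ao, Chen and Simchi-Levi states that the resulting estimator is asymptotically normal and attains the efficiency bound of the best fixed design. We give a short proof that uses no martingale limit theorem. We redraw a vanishing fraction of the observations so that the sample becomes exactly i.i.d., and we show with one second-moment inequality that the estimator is equivalent to an average over this sample. The classical central limit theorem then applies. Finite residual variance replaces the sub-Gaussian assumptions. We also make the regularity conditions of the theorem precise, and show by example that pointwise consistency alone does not suffice.
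\end{abstract}

\section{Introduction}

When outcomes are expensive to measure, it pays to learn during an experiment which units to sample and which of them to measure. Such learning complicates the analysis, because the law of each observation depends on all the earlier ones. \citet{acs}, hereafter ACS, study a design of this kind in which a machine learning predictor stands in for the outcomes that are not measured. Their main result (Theorem 4 there) says that adaptivity is asymptotically free: their estimator $\hat\theta_T$ of the population mean $\theta$ satisfies
\[
\sqrt T(\hat\theta_T-\theta)\overset{d}{\to}\N\big(0,V(p^*,\pi^*)\big),
\]
where $V(p^*,\pi^*)$ is the semiparametric efficiency bound of the optimal fixed design.

The proof of ACS verifies the three conditions of a martingale central limit theorem. It splits the conditional variance into three terms and finds the limit of each, bounds a higher moment, and treats the realized quadratic variation with a martingale law of large numbers and an argument from \citet{hadad}. The most economical route we know for comparable sequential designs, that of \citet{cook}, still needs the limit of the conditional variance, a Lindeberg condition, and Dvoretzky's martingale central limit theorem.

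This leaves two questions: (1) Is martingale limit theory needed here? (2) Which regularity conditions does the theorem use? For the first, we observe that the conditional law of the $t$-th observation is close in total variation to its law under the limiting design. By occasionally redrawing the observation, we can give it exactly that law, whatever the past. The modified sample is therefore i.i.d. The errors made in passing to it are orthogonal and tend to zero in mean square, so their sum is $o_P(\sqrt T)$. The whole argument is in Appendix~\ref{app:main}. Its only tools are dominated convergence and the i.i.d.\ central limit theorem, and it never computes the variance of an adaptive score.

For the second question, some care is needed. ACS do not specify the sense in which their fitted functions converge, and with bare pointwise convergence the statement is false (Section~\ref{sec:examples}). Our Theorem~\ref{thm:general} assumes only the two facts from which their proof starts: convergence of the design and the fits, and uniform integrability of the squared scores. It gives their conclusion together with an i.i.d.\ representation of the estimator. Theorem~\ref{thm:pgae} derives both facts from conditions on the regression fits. We also prove the efficiency bound and the optimality of $(p^*,\pi^*)$, so no result of ACS is used.

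\subsection{Related Work}

The proof draws on three lines of work.

\textbf{Adaptive Experimentation.} Variance-optimal allocation goes back to \citet{neyman}. \citet{hahn} learn it in two stages, \citet{kato20} and \citet{cook} learn it sequentially, and \citet{kato24} and \citet{kawato} also adapt the covariate density. For sequential designs the standard tool is a martingale central limit theorem; see the survey of \citet{bibaut}. The same holds in adaptive importance sampling \citep{lapeyre,delyon}. \citet[Theorem C.4]{saco} shows that $L^2$-consistent regressions can be replaced by the true ones. His oracle retains the adaptive propensities, so it is not an i.i.d.\ average.

\textbf{Coupling.} The closest precedent for our argument is \citet[Theorem 4.1]{liowen}, who couple a batch adaptive experiment to a non-adaptive one by generating both sets of treatments from the same uniform variables; see also \citet{chae}. Li and Owen have a fixed number of batches and exogenous covariates, and their pooled estimator requires fourth-root convergence rates. Here the design may change at every step, the covariate distribution is part of it, and no rate is required. The redrawing device is the classical maximal coupling \citep{lindvall}. Coupling an adaptive process to a non-adaptive one is also familiar from Markov chain Monte Carlo \citep{roberts}. Our contribution is to apply this device at each step, to the whole observation, in place of the martingale central limit theorem.

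\textbf{Prediction-Powered Inference.} The score below is the augmented inverse probability weighted score of \citet{robins}. It is closely related to prediction-powered inference \citep{angelopoulos} and its active version \citep{zrnic}. The model, the estimator, the bound $V$ and the form of the optimal design are due to ACS.

\section{Model}

\subsection{Basic Setup}

A unit has a covariate $X\in\mathbb R^d$, side information $W\in\mathbb R^m$ and an outcome $Y\in\mathbb R$. Let $Q$ be their joint law in the population. The density $q$ of $X$ is known, and we work on $\mathcal X=\{q>0\}$. The target is $\theta=\E_Q[Y]$. With $\mu(X)=\E_Q[Y\mid X]$, we assume throughout that
\[
\E_Q|Y|<\infty,\qquad \E_Q(Y-\mu(X))^2<\infty .
\]
Fix a predictor $f^*$ and let $F=f^*(X,W)$. Under $Q$, define
\[
\tau=\E[Y\mid X,F],\qquad \alpha(X)=\var(\tau\mid X),\qquad \beta(X)=\E[(Y-\tau)^2\mid X].
\]
We regard $\tau$ as a function of $(x,w)$, and we omit arguments when they are clear.

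\subsection{Prediction-Guided Active Experiments}

A \emph{design} $(p,\pi)$ consists of a density $p$ on $\mathcal X$ and a function $\pi:\mathcal X\to[0,1]$, both positive almost everywhere. It generates $O=(X,W,Y,\Delta)$ as follows. The covariate $X$ is drawn from $p$, and $(W,Y)$ is drawn from $Q(\cdot\mid X)$. Given these, $\Delta$ is Bernoulli with mean $\pi(X)$. The outcome is revealed only if $\Delta=1$. Let $\nu$ be the product of $Q$ and counting measure on $\{0,1\}$. Then $O$ has $\nu$-density
\begin{equation}\label{eq:ell}
\ell(x,w,y,\delta)=\frac pq\,\big\{\delta\pi+(1-\delta)(1-\pi)\big\}.
\end{equation}

In the adaptive experiment, $\F_t$ is generated by $O_1,\dots,O_t$ and any randomness used so far in training. The design $(\hat p_t,\hat\pi_t)$, the predictor $f_t$ and all fits used at step $t$ are determined by $\F_{t-1}$, and are jointly measurable in the history and their arguments. Given $\F_{t-1}$, the observation $O_t$ is generated by the design $(\hat p_t,\hat\pi_t)$. Its prediction is $F_t=f_t(X_t,W_t)$.

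\section{The Optimal Experimental Design}

This section establishes the benchmark for the adaptive experiment. The design is fixed, and the data are i.i.d.\ copies of $Z=(X,F,\Delta,\Delta Y)$.

\subsection{Efficiency Bound}

For a design $(p,\pi)$, let
\begin{equation}\label{eq:psi}
\psi(x,w,y,\delta)=\frac qp\Big\{\frac{\delta}{\pi}(y-\tau)+\tau-\mu\Big\},
\qquad
V(p,\pi)=\int\frac{q^2\alpha}{p}\,dx+\int\frac{q^2\beta}{p\pi}\,dx .
\end{equation}
These are the influence function and the bound of ACS, with the terms regrouped.

\begin{lemma}\label{lem:eif}
If $V(p,\pi)<\infty$, then $\psi(O)$ has mean zero and variance $V(p,\pi)$. It is the efficient influence function for $\theta$ when the law of $(F,Y)$ given $X$ is unknown.
\end{lemma}

\begin{theorem}\label{thm:bound}
If $V(p,\pi)<\infty$ and a regular estimator $\tilde\theta_T$ satisfies $\sqrt T(\tilde\theta_T-\theta)\overset d\to\N(0,\sigma^2)$, then $\sigma^2\ge V(p,\pi)$.
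\end{theorem}

Theorem~\ref{thm:bound} is what gives the word ``efficient'' its meaning. The limit theorems of Section~\ref{sec:adaptive} use only the mean and variance of $\psi$.

\subsection{Optimal Experimental Design}

Let $\gamma\in(0,1]$ be the fraction of outcomes that the experimenter can afford to observe. Suppose that $\alpha,\beta>0$ almost everywhere, and set
\begin{equation}\label{eq:opt}
A=\E_Q\sqrt\alpha,\qquad B=\E_Q\sqrt\beta,\qquad
p^*=\frac{q\sqrt\alpha}{A},\qquad \pi^*=\frac{\gamma A}{B}\sqrt{\frac\beta\alpha}.
\end{equation}

\begin{theorem}\label{thm:design}
Every design with $\int p\pi\,dx\le\gamma$ has $V(p,\pi)\ge A^2+B^2/\gamma$. If $\pi^*\le1$, then $(p^*,\pi^*)$ is such a design and attains this value.
\end{theorem}

The condition $\pi^*\le1$ is implicit in ACS, since $\pi^*$ is used there as a probability. The factor $1/\gamma$ is missing from the minimum value printed in their Theorem 2.

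\section{Adaptive Setting}\label{sec:adaptive}

\subsection{Implementation of PGAE}

Before step $t$, PGAE runs the following regressions on past data.
\begin{enumerate}
\item[\textbf{Step 1:}] Regress $Y$ and $Y^2$ on the covariate and the prediction, giving $\hat\tau_t^{(1)}$ and $\hat\tau_t^{(2)}$.
\item[\textbf{Step 2:}] Regress $\hat\tau_t^{(1)}$ and its square on the covariate, giving $\hat\mu_t^{(1)}$ and $\hat\mu_t^{(2)}$.
\item[\textbf{Step 3:}] Let $\hat\alpha_t$ be $\hat\mu_t^{(2)}-(\hat\mu_t^{(1)})^2$ truncated to $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. Regress $\hat\tau_t^{(2)}-(\hat\tau_t^{(1)})^2$ on the covariate, giving $\hat\beta_t$.
\end{enumerate}
For the procedure to be defined, the fits must be finite, $\hat\beta_t$ must be positive, and $\hat\mu_t^{(1)}$ and $\hat\beta_t^{1/2}$ must be $Q$-integrable. Here and below, $\E_Q$ integrates over the arguments of a fit with the history held fixed. Put $\hat A_t=\E_Q\hat\alpha_t^{1/2}$ and $\hat B_t=\E_Q\hat\beta_t^{1/2}$. Substitution into \eqref{eq:opt} gives
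\begin{equation}\label{eq:rule}
\hat p_t=\frac{q\sqrt{\hat\alpha_t}}{\hat A_t},\qquad
\hat\pi_t=\min\Bigg\{1,\ \frac{\gamma\hat A_t}{\hat B_t}\sqrt{\frac{\hat\beta_t}{\hat\alpha_t}}\Bigg\}.
\end{equation}
The formula for $\hat\pi_t$ printed in ACS lacks the factor $\hat\alpha_t^{-1/2}$, which is needed in general for its intended limit $\pi^*$. Theorem~\ref{thm:general} does not depend on this correction, as it allows any rule and any limiting design.

Write $\hat\mu_t=\hat\mu_t^{(1)}$ and $\hat\tau_t(x,w)=\hat\tau_t^{(1)}(x,f_t(x,w))$. The estimator of ACS is
\begin{equation}\label{eq:est}
\hat\theta_T=\frac1T\sum_{t=1}^T\big\{\E_Q\hat\mu_t+\psi_t(O_t)\big\},
\qquad
\psi_t=\frac{q}{\hat p_t}\Big\{\frac{\delta}{\hat\pi_t}(y-\hat\tau_t)+\hat\tau_t-\hat\mu_t\Big\}.
\end{equation}

\subsection{Asymptotic Efficiency}

We first state the result for an arbitrary updating rule.

\begin{theorem}\label{thm:general}
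Let $(p,\pi)$ be a fixed design with $V(p,\pi)<\infty$. Suppose that, almost surely,
\begin{enumerate}
\item[(a)] $(\hat p_t,\hat\pi_t,\hat\mu_t,\hat\tau_t)\to(p,\pi,\mu,\tau)$ pointwise, or merely in $Q$-measure;
\item[(b)] $\displaystyle\lim_{K\to\infty}\limsup_{t\to\infty}\E\big[\psi_t(O_t)^2\,\ind{|\psi_t(O_t)|>K}\mid\F_{t-1}\big]=0$.
\end{enumerate}
Then, on an extension of the probability space, there are i.i.d.\ observations $O_1^*,O_2^*,\dots$ from the design $(p,\pi)$ such that
\begin{equation}\label{eq:main}
\sqrt T(\hat\theta_T-\theta)=\frac1{\sqrt T}\sum_{t=1}^T\psi(O_t^*)+o_P(1)\overset d\to\N\big(0,V(p,\pi)\big).
\end{equation}
\end{theorem}

With $(p,\pi)=(p^*,\pi^*)$, both hypotheses are used by ACS when they verify the first condition of the martingale central limit theorem. They pass to the pointwise limit in the design and in the fits, including the composition of $\hat\tau_t^{(1)}$ with $f_t$; this is (a). They then invoke conditional sub-Gaussianity of the scores to obtain uniform integrability; this is (b). Any bound on a conditional moment of order greater than two, uniform in $t$, implies (b). Neither $\pi$ nor $p/q$ has to be bounded away from zero.

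The next statement is the theorem of ACS in terms of the regression fits, with no hypothesis on the scores.

\begin{theorem}\label{thm:pgae}
Run PGAE with the rule \eqref{eq:rule}, where $\pi^*\le1$ and the truncation interval contains the range of $\alpha$. Suppose that, almost surely,
\begin{enumerate}
\item[(i)] $\hat\mu_t-\mu\to0$ and $\hat\tau_t-\tau\to0$ in $L^2(Q)$, $\hat\beta_t\to\beta$ in $L^1(Q)$, and $\hat\mu_t^{(2)}\to\E_Q[\tau^2\mid X]$ in $Q$-measure;
\item[(ii)] $\liminf_t\inf_x\hat\beta_t(x)>0$.
\end{enumerate}
Then \eqref{eq:main} holds with $(p,\pi)=(p^*,\pi^*)$. In particular,
\[
\sqrt T(\hat\theta_T-\theta)\overset d\to\N\big(0,V(p^*,\pi^*)\big),
\]
so $\hat\theta_T$ attains the smallest efficiency bound of any fixed design within the budget.
\end{theorem}

Condition (i) holds if the four fits converge uniformly. It also holds if they converge pointwise and their errors have a square-integrable envelope, such as a polynomial in a sub-Gaussian $X$. Condition (ii) holds if $\hat\beta_t$ is truncated from below as $\hat\alpha_t$ is, or if it converges uniformly and $\inf\beta>0$. ACS do not state (ii), but they treat the inverse-weighted scores as sub-Gaussian, which requires control of the weights. Our conditions hold history by history, so no moments over the training data are needed.

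\section{Two Examples}\label{sec:examples}

We show that (i) cannot be replaced by pointwise convergence and that (ii) cannot be dropped, even for bounded data. Let $X$ be uniform on $(0,1)$ and let $W,\xi$ be uniform on $\{-1,1\}$, all independent. Take $Y=W+\xi$, $f_t(x,w)=f^*(x,w)=w$ and $\gamma=1/2$. Then $\theta=0$, $\alpha=\beta=1$, $p^*=q$ and $\pi^*=1/2$.

For deterministic functions $h_t(x)$ and $b_t(x)$, let $\hat\tau_t^{(1)}=F+h_t$ and $\hat\tau_t^{(2)}=(F+h_t)^2+b_t$, and let the regressions in Steps 2 and 3 be exact. Then $\hat\mu_t=h_t$, $\hat\alpha_t=1$ and $\hat\beta_t=b_t$. The rule \eqref{eq:rule} coincides here with the one printed in ACS, and the $t$-th summand of \eqref{eq:est} is
\[
\int_0^1h_t\,dx+W_t+\frac{\Delta_t\{\xi_t-h_t(X_t)\}}{\hat\pi_t(X_t)} .
\]
Consider two choices. In both, every fit converges to its target at every point.
\begin{enumerate}
\item \textbf{A narrow spike.} Take $h_t=t^2\ind{x<t^{-2}}$ and $b_t=1$. Then (ii) holds.
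\item \textbf{A neglected region.} Take $h_t=\ind{x<t^{-1/4}}$, with $b_t=t^{-4}$ where $h_t=1$ and $b_t=1$ elsewhere. Then (i) holds.
\end{enumerate}
In both cases $\mathbb P(\Delta_th_t(X_t)\ne0)=O(t^{-2})$, and $\hat\pi_t\ge1/2$ where $h_t=0$. By the Borel--Cantelli lemma, all but finitely many summands equal $\int h_t\,dx$ plus
\[
W_t+\Delta_t\xi_t\ind{h_t(X_t)=0}/\hat\pi_t(X_t).
\]
These variables are independent, centered and bounded by $3$. Since $\int h_t\,dx\ge t^{-1/4}$, we get $\sqrt T(\hat\theta_T-\theta)\ge T^{1/4}+O_P(1)$, which diverges.

\section{Conclusion}

An adaptive experiment whose design converges differs from an i.i.d.\ experiment in a vanishing fraction of its observations. For a conditionally unbiased estimator the resulting errors are orthogonal, so this fraction may vanish arbitrarily slowly. These two facts reduce the efficiency of PGAE to the classical central limit theorem. The argument does rely on a limiting design. When the design does not converge, martingale methods such as those of \citet{hadad} remain the natural tool.

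\begin{thebibliography}{99}\small

\bibitem[Angelopoulos et~al.(2023)]{angelopoulos}
Angelopoulos AN, Bates S, Fannjiang C, Jordan MI, Zrnic T (2023) Prediction-powered inference. \emph{Science} 382:669--674.

\bibitem[Ao et~al.(2024)]{acs}
Ao R, Chen H, Simchi-Levi D (2024) Prediction-guided active experiments. arXiv:2411.12036.

\bibitem[Bibaut and Kallus(2024)]{bibaut}
Bibaut A, Kallus N (2024) Demystifying inference after adaptive experiments. arXiv:2405.01281.

\bibitem[Chae et~al.(2026)]{chae}
Chae W, Nwankwo E, Qin H, Zhou A (2026) Optimal expert annotation for evaluating sequential decision policies from text records. arXiv:2609.26707.

\bibitem[Cook et~al.(2023)]{cook}
Cook T, Mishler A, Ramdas A (2023) Semiparametric efficient inference in adaptive experiments. arXiv:2311.18274.

\bibitem[Delyon and Portier(2018)]{delyon}
Delyon B, Portier F (2018) Asymptotic optimality of adaptive importance sampling. arXiv:1806.00989.

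\bibitem[Hadad et~al.(2021)]{hadad}
Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci. USA} 118(15).

\bibitem[Hahn et~al.(2011)]{hahn}
Hahn J, Hirano K, Karlan D (2011) Adaptive experimental design using the propensity score. \emph{J. Bus. Econom. Statist.} 29(1):96--108.

\bibitem[Kato et~al.(2020)]{kato20}
Kato M, Ishihara T, Honda J, Narita Y (2020) Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.

\bibitem[Kato et~al.(2024)]{kato24}
Kato M, Oga A, Komatsubara W, Inokuchi R (2024) Active adaptive experimental design for treatment effect estimation with covariate choices. arXiv:2403.03589.

\bibitem[Kawato(2026)]{kawato}
Kawato K (2026) Adaptive experiments with observational data: Efficient experimental design and asymptotic time-uniform inference for long-term treatment effects. arXiv:2611.30595.

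\bibitem[Lapeyre and Lelong(2010)]{lapeyre}
Lapeyre B, Lelong J (2010) A framework for adaptive Monte-Carlo procedures. arXiv:1001.3551.

\bibitem[Li and Owen(2023)]{liowen}
Li HH, Owen AB (2023) Double machine learning and design in batch adaptive experiments. arXiv:2309.15297.

\bibitem[Lindvall(1992)]{lindvall}
Lindvall T (1992) \emph{Lectures on the Coupling Method} (Wiley).

\bibitem[Neyman(1934)]{neyman}
Neyman J (1934) On the two different aspects of the representative method. \emph{J. Roy. Statist. Soc.} 97:558--625.

\bibitem[Roberts and Rosenthal(2007)]{roberts}
Roberts GO, Rosenthal JS (2007) Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{J. Appl. Probab.} 44:458--475.

\bibitem[Robins et~al.(1994)]{robins}
Robins JM, Rotnitzky A, Zhao LP (1994) Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89:846--866.

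\bibitem[Saco(2026)]{saco}
Saco G (2026) Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559.

\bibitem[Stuart(1954)]{stuart}
Stuart A (1954) A simple presentation of optimum sampling results. \emph{J. Roy. Statist. Soc. Ser. B} 16:239--241.

\bibitem[van~der Vaart(1998)]{vdv}
van der Vaart AW (1998) \emph{Asymptotic Statistics} (Cambridge University Press).

\bibitem[Zrnic and Cand\`es(2024)]{zrnic}
Zrnic T, Cand\`es EJ (2024) Active statistical inference. \emph{Proc. 41st Internat. Conf. Machine Learning}.

\end{thebibliography}

\appendix
\section{Proof of Main Results}

\subsection{Proof of Lemma~\ref{lem:eif} and Theorem~\ref{thm:bound}}

Write $\psi=a_0+\Delta b_0$, where $a_0=q(\tau-\mu)/p$ and $b_0=q(Y-\tau)/(p\pi)$. The second moments of $a_0$ and $\Delta b_0$ are the two integrals in \eqref{eq:psi}. Moreover, $a_0$ is a function of $(X,F)$ with $\E[a_0\mid X]=0$, and $\E[b_0\mid X,F,\Delta]=0$. The two terms are therefore centered and orthogonal, which gives the mean and variance of $\psi$.

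The rest is the standard tangent space calculation. Take bounded $a(X,F)$ and $b(X,F,Y)$ with $\E[a\mid X]=0$ and $\E[b\mid X,F]=0$, and let $dQ_s=(1+sa)(1+sb)\,dQ$ for small $|s|$. This path preserves $q$. The likelihood ratio of $Z$ along it is $(1+sa)(1+s\Delta b)$, so the score is $a+\Delta b$. By the same orthogonality,
\[
\frac{d}{ds}\E_{Q_s}[Y]\Big|_{s=0}=\E_Q\big[(\tau-\mu)a+(Y-\tau)b\big]=\E\big[\psi\,(a+\Delta b)\big].
\]
These scores form a linear space. Its $L^2$-closure contains $\psi$, as one sees by truncating $a_0$ and $b_0$ and recentering them conditionally. Thus $\psi$ is the efficient influence function.

The convolution theorem \citep[Theorem 25.20]{vdv} states that, for a parameter differentiable relative to a linear tangent set, the limit law of a regular estimator has variance at least that of the efficient influence function. This gives Theorem~\ref{thm:bound}. \qed

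\subsection{Proof of Theorem~\ref{thm:design}}

As in classical optimal allocation \citep{stuart}, we apply the Cauchy--Schwarz inequality, here once to $p$ and once to $p\pi$:
\[
A^2\le\int\frac{q^2\alpha}{p}\,dx\int p\,dx,\qquad
B^2\le\int\frac{q^2\beta}{p\pi}\,dx\int p\pi\,dx .
\]
Since $\int p\,dx=1$ and $\int p\pi\,dx\le\gamma$, the bound follows. Equality holds for $p=q\sqrt\alpha/A$ and $p\pi=\gamma q\sqrt\beta/B$, which is \eqref{eq:opt}. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:main}

Let $\ell_t$ be the density \eqref{eq:ell} of the design $(\hat p_t,\hat\pi_t)$, and put $\varepsilon_t=\int(\ell-\ell_t)^+d\nu$. Adjoin to each step a pair of independent uniform variables, independent of each other pair and of the experiment. Let $\G_t$ be generated by $\F_t$ and the first $t$ pairs, and write $\E_{t-1}=\E[\,\cdot\mid\G_{t-1}]$. Given $\G_{t-1}$, the density of $O_t$ is still $\ell_t$.

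\paragraph{Step 1: An i.i.d.\ sample.}
Using the $t$-th pair, set $O_t^*=O_t$ with probability $\min\{1,\ell(O_t)/\ell_t(O_t)\}$, and otherwise draw $O_t^*$ from the density $(\ell-\ell_t)^+/\varepsilon_t$. Given $\G_{t-1}$, a redraw has probability $1-\int\min\{\ell,\ell_t\}\,d\nu=\varepsilon_t$, and $O_t^*$ has density
\[
\min\{\ell,\ell_t\}+(\ell-\ell_t)^+=\ell .
\]
Thus $O_t^*$ is $\G_t$-measurable and independent of $\G_{t-1}$. The $O_t^*$ are therefore i.i.d.\ with density $\ell$.

\paragraph{Step 2: The scores are close.}
Let $R_t=\psi_t(O_t)-\psi(O_t^*)$ and $e_t=\E_{t-1}R_t^2\in[0,\infty]$. Since $|u-v|\le2\max\{|u|,|v|\}$, all real $u,v$ and $K>0$ satisfy
\[
(u-v)^2\le\min\{(u-v)^2,4K^2\}+4u^2\ind{|u|>K}+4v^2\ind{|v|>K}.
\]
Apply this to $R_t$, and split the first term according to whether a redraw occurs:
\[
e_t\le 4K^2\varepsilon_t+\int\min\{(\psi_t-\psi)^2,4K^2\}\,\ell\,d\nu
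+4\int_{|\psi_t|>K}\psi_t^2\,\ell_t\,d\nu+4\int_{|\psi|>K}\psi^2\,\ell\,d\nu .
\]
Fix a history on which (a) and (b) hold. By (a) and the positivity of $p$ and $\pi$, we have $\ell_t\to\ell$ and $\psi_t\to\psi$ in $\nu$-measure. As $t\to\infty$, the first two terms tend to zero by dominated convergence, with dominating function $4K^2\ell$. Now let $K\to\infty$. The upper limit of the third term vanishes by (b), and the fourth term vanishes because $V(p,\pi)<\infty$. Hence $e_t\to0$ almost surely.

\paragraph{Step 3: The errors are orthogonal.}
On the event $\{e_t\le1\}\in\G_{t-1}$, the variable $R_t$ is conditionally square integrable, and hence so is $\psi_t(O_t)$. By \eqref{eq:ell} and \eqref{eq:est}, the sum of $\psi_t\ell_t$ over $\delta\in\{0,1\}$ is $y-\hat\mu_t$. Since $\psi(O_t^*)$ is conditionally centered, $\E_{t-1}R_t=\theta-\E_Q\hat\mu_t$ on this event. There we can write
\begin{equation}\label{eq:split}
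\E_Q\hat\mu_t+\psi_t(O_t)-\theta=\psi(O_t^*)+D_t,\qquad D_t=R_t-\E_{t-1}R_t .
\end{equation}
Put $D_t=0$ on $\{e_t>1\}$. Then $D_t$ is $\G_t$-measurable, $\E_{t-1}D_t=0$ and $\E_{t-1}D_t^2\le\min\{e_t,1\}$. The $D_t$ are therefore orthogonal, and by Step 2 and bounded convergence,
\[
\E\Big(\frac1{\sqrt T}\sum_{t=1}^TD_t\Big)^2\le\frac1T\sum_{t=1}^T\E\min\{e_t,1\}\to0 .
\]
Almost surely, \eqref{eq:split} holds for all but finitely many $t$. Summing it and dividing by $\sqrt T$ gives the equality in \eqref{eq:main}. The variables $\psi(O_t^*)$ are i.i.d.\ with mean zero and variance $V(p,\pi)$, so the classical central limit theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:pgae}}

Fix a history on which (i) and (ii) hold. We check the two conditions of Theorem~\ref{thm:general}.

\paragraph{Verification of condition (a).}
By (i), $\hat\alpha_t\to\alpha$ and $\hat\beta_t\to\beta$ in $Q$-measure. Bounded convergence gives $\hat A_t\to A$, and $|\hat B_t-B|^2\le\E_Q|\hat\beta_t-\beta|\to0$. Since $\pi^*\le1$, the rule \eqref{eq:rule} converges to $(p^*,\pi^*)$ in $Q$-measure. Convergence of $\hat\mu_t$ and $\hat\tau_t$ is part of (i).

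\paragraph{Verification of condition (b).}
By the truncation of $\hat\alpha_t$, condition (ii) and $\hat B_t\to B$, there is a $C<\infty$ that bounds $\hat p_t/q$, $q/\hat p_t$ and $q/(\hat p_t\hat\pi_t)$ for all large $t$. For these $t$, we have $\ell_t\le C$ and
\[
|\psi_t|\le H_t:=C\big(|y-\hat\tau_t|+|\hat\tau_t-\hat\mu_t|\big).
\]
By (i), $H_t\to H:=C(|y-\tau|+|\tau-\mu|)$ in $L^2(\nu)$. The limit is square integrable because $\E_Q[\alpha+\beta]=\E_Q(Y-\mu)^2<\infty$. Separating the cases $H\le H_t/2$ and $H>H_t/2$ gives
\[
\int_{|\psi_t|>K}\psi_t^2\,\ell_t\,d\nu\le4C\int(H_t-H)^2\,d\nu+4C\int_{H>K/2}H^2\,d\nu .
\]
Letting $t\to\infty$ and then $K\to\infty$ proves (b).

Theorem~\ref{thm:general} now gives the limit law, and Theorems~\ref{thm:bound} and~\ref{thm:design} identify its variance as the smallest efficiency bound within the budget. \qed

\end{document}
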